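# Logarithmic calibration of doubly-robust estimators with fully grown forests

Claude

*Autonomous unpublished manuscript*

**Abstract.** When few units are treated, Ballinari (2024) fits the propensity score of the double machine learning (DML) estimator on undersampled data and calibrates it with Bayes' rule. We ask which calibration is correct when the score comes from a fully grown forest. We answer this for forests whose trees act as nearest neighbour rules, a class that contains Breiman's forest with one covariate and bagged dyadic trees in any dimension. Under Bayes' rule we find the exact polynomial order of the DML error. With the bootstrap, the error diverges at every undersampling rate. The correct calibration is logarithmic: without undersampling, it replaces the weight $1/\widehat p$ by $\log(1+(e-1)/\widehat p)$. The resulting estimator is doubly robust and asymptotically normal although the forest is inconsistent. Its variance is at most twice the efficiency bound, even as the treated share vanishes. Undersampling then serves to reduce the number of trees required, for which we give a sharp threshold.

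**JEL codes:** C14 · C21 · C52 · C55

## 1 Introduction

Estimates of the average treatment effect (ATE) are often obtained by combining the DML estimator (Chernozhukov et al., 2018) with random forests (Breiman, 2001). The estimator divides by a fitted propensity score, which makes it fragile when few units are treated. The calibrated-undersampled estimator (CU-DML) of Ballinari (2024) drops controls before fitting the score and undoes the resulting shift with Bayes' rule. If the learner is consistent at a suitable rate, CU-DML and DML are asymptotically equivalent.

Standard software, however, grows each tree on a bootstrap sample until its leaves are pure. Ballinari warns that this default can produce unstable scores, and tunes the forests instead. Little is known about calibration under the default. Hall and Samworth (2005) show that bagged nearest neighbour rules remain random in the limit unless the resampling fraction vanishes. The preprint *Inconsistency of Deep Random Forests* (2026) proves inconsistency for forests with a fixed node size and studies the consequences for DML. Phelps et al. (2024) find empirically that Bayes' rule miscalibrates undersampled forests. Mayala et al. (2024, 2025) justify the rule for bagged nearest neighbours and centred forests, in regimes where these are consistent.

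In this paper, we ask whether the output of an inconsistent, fully grown forest can be calibrated so that DML gives valid inference. For forests whose trees act as nearest neighbour rules, it can. Bayes' rule fails because it creates weights with power-law tails. Undersampling improves the tail index, but with the bootstrap never enough for consistency. An explicit logarithmic transformation of the same output gives asymptotically unbiased weights with exponential tails.

The estimator resembles matching with a fixed number of matches, whose implicit weights are also inconsistent but correct on average (Abadie and Imbens, 2006; Lin et al., 2023). The underlying identity combines inverse binomial sampling (Haldane, 1945) with a stationarity argument of the kind used for queues by Kingman (1962). To our knowledge, the calibration formula and the rates below are new.

## 2 Calibration estimator

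### 2.1 Notation and causal identification

We observe $N$ i.i.d. copies of $(X,D,Y)$, with covariates $X\sim F$ on $\mathcal X$, treatment $D\in\{0,1\}$ and outcome $Y$. The target is $\theta=\mathbb E[Y^1-Y^0]$, where $Y^a$ is the potential outcome in arm $a$. Write
$$p_a(x)=\mathbb P[D=a\mid X=x],\qquad p=p_1,$$
and let $\mu_a(x)$ and $\sigma_a^2(x)$ be the mean and variance of $Y$ given $X=x$ and $D=a$.

**Assumption 1 (Identification).** $Y=Y^D$, $(Y^0,Y^1)\perp D\mid X$, and $0<p(X)<1$.

Then $\theta=\mathbb E[\mu_1(X)-\mu_0(X)]$. The efficiency bound of Hahn (1998) is
$$V^*=\operatorname{Var}[\mu_1(X)-\mu_0(X)]+\sum_{a=0}^1\mathbb E\left[\frac{\sigma_a^2(X)}{p_a(X)}\right].$$

### 2.2 Double machine learning with fully grown forests

Undersampling keeps every treated unit and keeps each control independently with probability $\gamma\in(0,1]$. We take $\gamma$ to be nonrandom. Among the retained units, the two arms have conditional probabilities
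$$u_1=\frac{p}{p+\gamma(1-p)},\qquad u_0=1-u_1 .$$
With $\gamma_1=1/\gamma$ and $\gamma_0=\gamma$, this relation can be written as
$$\frac1{p_a}=1+\gamma_a\,\frac{1-u_a}{u_a}.\tag{1}$$

Suppose that $M$ units are retained. Each tree is grown on $m=\lceil\beta M\rceil$ draws with replacement, where $\beta>0$ is fixed. The bootstrap is $\beta=1$. We consider trees that vote at $x$ for the arm of the closest drawn unit in some metric $\Delta$. There are three leading examples.

1. **Breiman's forest with one covariate.** The trees have midpoint thresholds and pure leaves, and the splitting criterion is arbitrary. Every leaf is then a union of nearest neighbour cells.
2. **Bagged nearest neighbours in any dimension.** This is a standard model for forests (Biau and Devroye, 2010).
3. **Bagged dyadic trees on $[0,1)^d$.** The trees split on the interleaved binary digits $b_1,b_2,\dots$ of the covariates and skip digits that do not separate the node. Here $\Delta(x,y)^d=\sum_k2^{-k}|b_k(x)-b_k(y)|$.

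Let $A_j$ indicate that the $j$th closest retained unit to $x$ belongs to arm $a$. With infinitely many trees, the share of votes for arm $a$ is
$$\widehat u_a(x)=\sum_{j=1}^M\left[\Big(1-\frac{j-1}M\Big)^m-\Big(1-\frac jM\Big)^m\right]A_j.\tag{2}$$
This can be computed by sorting. We use (2) throughout, except in Theorem 4, which treats finitely many trees. CU-DML substitutes $\widehat u_a$ into (1), and DML is the case $\gamma=1$.

### 2.3 Calibration estimator

Put $q=e^{-\beta}$. The coefficients in (2) converge to $(1-q)q^{j-1}$. The limiting vote share at a point where $u_a(x)=u$ is therefore
$$Z_u=(1-q)\sum_{j\ge1}q^{j-1}A_j,\qquad A_j\ \text{i.i.d. Bernoulli}(u).$$
It has mean $u$, but it is not constant. By Jensen's inequality, $(1-Z_u)/Z_u$ overestimates the odds in (1) on average. We replace the map $z\mapsto(1-z)/z$ by
$$\psi(z)=\frac1\beta\log\Big(1+(1-q)\frac{1-z}{z}\Big).\tag{3}$$
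Bayes' rule is the limit of (3) as $\beta\to0$. The log-calibrated estimator (LC-DML) is computed as follows.

**Step 1.** Split the sample at random into three folds of equal size, indexed cyclically.

**Step 2.** For $k=1,2,3$:

- Fit $\widehat\mu_0$ and $\widehat\mu_1$ on fold $k+1$ with any learner.
- Undersample fold $k+2$, grow the forest, and set $\widehat w_a=1+\gamma_a\psi(\widehat u_a)$.
- For each unit $i$ in fold $k$, compute
$$\widehat\tau_i=\widehat\mu_1(X_i)-\widehat\mu_0(X_i)+(2D_i-1)\,\widehat w_{D_i}(X_i)\big(Y_i-\widehat\mu_{D_i}(X_i)\big).$$

**Step 3.** Let $\widehat\theta^{\rm LC}$ and $\widehat V$ be the sample mean and variance of $\widehat\tau_1,\dots,\widehat\tau_N$.

The use of separate folds for the two nuisance functions follows Newey and Robins (2018). We write $\widehat\theta^{\rm CU}$ for the same estimator with $(1-z)/z$ in place of $\psi(z)$. For $\beta=\gamma=1$ and $\widehat p=\widehat u_1$, the LC-DML weights are
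$$\widehat w_1=\log\Big(1+\frac{e-1}{\widehat p}\Big),\qquad \widehat w_0=\log\Big(1+\frac{e-1}{1-\widehat p}\Big).$$

### 2.4 Asymptotic results

The first result explains the choice of (3).

**Theorem 1.** *Let $\beta>0$ and $u\in(0,1)$. Let $R$ be geometric, with $\mathbb P[R=r]=u(1-u)^r$ for $r\ge0$.*

*(i) For every convex $f:\mathbb R\to\mathbb R$, we have $\mathbb E f(\psi(Z_u))\le\mathbb E f(R)$. In particular,*
$$\mathbb E\,\psi(Z_u)=\frac{1-u}{u},\qquad v(u):=\operatorname{Var}\psi(Z_u)\le\frac{1-u}{u^2}.$$
*Moreover, $v(u)\to0$ as $\beta\to0$.*

*(ii) If a nonincreasing map $\chi:(0,1]\to[0,\infty)$ satisfies $\mathbb E\chi(Z_u)=(1-u)/u$ for all $u$, then $\chi(z)\sim\beta^{-1}\log(1/z)$ as $z\to0$.*

Part (ii) shows that logarithmic growth is necessary. In particular, winsorizing the score cannot produce weights that are unbiased for all $u$.

The remaining results use the following assumptions, in which $c$ and $C$ are positive constants.

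**Assumption 2 (Covariates).** The metric space $(\mathcal X,\Delta)$ is bounded, and $\Delta(x,X)$ has no atoms for any $x$. For some $d\ge1$, all $x$ and all $0<r\le\operatorname{diam}\mathcal X$,
$$cr^d\le\mathbb P[\Delta(x,X)\le r]\le Cr^d .$$

**Assumption 3 (Treatment assignment).** The odds are $p/(1-p)=\rho\,e^{h}$ for a fixed Lipschitz function $h$. The numbers $\rho\le1$ and $\gamma$ may depend on $N$, subject to $c\rho\le\gamma\le1$ and $n:=N\rho\ge N^{c}$.

**Assumption 4 (Outcomes).** $\mathbb E[Y^4\mid X,D]\le C$ and $\sigma_a^2\ge c$.

Assumption 2 holds in the three examples if $X$ has a density on the unit cube that is bounded above and below. In Assumption 3, $n$ is the order of the number of treated units, and the treated share may vanish.

We first describe what happens under Bayes' rule. Define
$$\alpha=\frac1\beta\log\frac1{\sup_x\max\{u_0(x),u_1(x)\}}\ \le\ \frac{\log2}{\beta}.\tag{4}$$

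**Theorem 2.** *Let Assumptions 1–4 hold with $\rho$ and $\gamma$ fixed, and suppose that $\widehat\mu_a=\mu_a$.*

*(i) We have*
$$\frac{\log|\widehat\theta^{\rm CU}-\theta|}{\log N}\overset p\longrightarrow\max\Big\{\frac1\alpha,\frac12\Big\}-1 .$$
*If $\alpha>2$, the error is $O_p(N^{-1/2})$.*

*(ii) Let $\mathcal X=[0,1]$ with the usual metric. Replace the trees by arbitrary ones, grown on $(X,D)$, that predict leaf shares and whose impure leaves contain at most $k_0$ distinct drawn units, with $k_0$ fixed. Then $N^{1-t}|\widehat\theta^{\rm CU}-\theta|\overset p\to\infty$ for every $t<1/(2\alpha)$.*

With the bootstrap, the exponent in (i) is at least $1/\log2-1\approx0.44$. The estimator thus diverges for every $\gamma$, even with known outcome regressions. By (ii), no fixed leaf size restores the parametric rate, because $2\log2<2$. These results do not contradict Ballinari (2024), whose theorem assumes a uniformly consistent score.

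Logarithmic calibration of the forest (2) removes the problem.

**Theorem 3.** *Let Assumptions 1–4 hold, and let $\|\widehat\mu_a-\mu_a\|_{L_2(F)}=O_p(\varepsilon_N)$ for a bounded sequence $\varepsilon_N$. Then*
$$\widehat\theta^{\rm LC}-\theta=O_p\big(n^{-1/2}+\varepsilon_Nn^{-1/d}\big).$$
*If $\varepsilon_N=o(\min\{1,n^{1/d-1/2}\})$, then*
$$\sqrt{N/V}\,\big(\widehat\theta^{\rm LC}-\theta\big)\overset d\longrightarrow\mathcal N(0,1),\qquad \widehat V/V\overset p\longrightarrow1,$$
*where*
$$V=V^*+\sum_{a=0}^1\gamma_a^2\,\mathbb E\big[p_a\sigma_a^2\,v(u_a)\big]\ \le\ V^*+\sum_{a=0}^1\mathbb E\left[\frac{\sigma_a^2}{p_a}\,\frac{(1-p_a)^2}{1-u_a}\right].$$
*In particular, $V\le2V^*$ when $\gamma=1$.*

LC-DML is therefore consistent when the outcome regressions are misspecified, even though the forest is inconsistent too. For $d\le2$ it retains the rate $n^{-1/2}$ in that case, and any consistent outcome learner gives valid confidence intervals. For fixed $\rho$ and $\gamma$, Theorem 1 also gives $V\to V^*$ as $\beta\to0$.

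Theorem 3 does not require undersampling. This changes when the forest has finitely many trees.

**Theorem 4.** *Let Assumptions 1–4 hold with $\rho$ and $\gamma$ fixed. Suppose that $\alpha\le1$, which is always true for the bootstrap, and use $B=\lceil N^b\rceil$ trees.*

*(i) If $b<1/\alpha$, then with probability tending to one some unit receives no vote for its own arm, and neither estimator is defined.*

*(ii) If $b>1/\alpha$, Theorem 3 continues to hold.*

All proofs are in Appendix A.

## 3 Numerical illustration

Table 1 evaluates the formulas of Section 2.4 for a constant propensity score. The entries are asymptotic quantities, not simulation results.

**Table 1: The effect of undersampling**

| | $p=2.5\%$ | $p=5\%$ | $p=10\%$ | Undersampled to 1:1 |
|---|---|---|---|---|
| Index $\alpha$ | 0.025 | 0.051 | 0.105 | 0.693 |
| Bayes' rule: order of the error | $N^{38.5}$ | $N^{18.5}$ | $N^{8.5}$ | $N^{0.44}$ |
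| Bayes' rule: $\beta$ below which the rate is $N^{-1/2}$ | 0.013 | 0.026 | 0.053 | 0.347 |
| LC-DML: order of the error | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-1/2}$ |
| LC-DML: upper bound on $V/V^*$ | 1.975 | 1.95 | 1.90 | 3 |
| LC-DML: threshold number of trees | $N^{39.5}$ | $N^{19.5}$ | $N^{9.5}$ | $N^{1.44}$ |

*Note: The first three columns use $\gamma=1$. All rows except the third use $\beta=1$. The outcome regressions are known.*

Undersampling has a first-order effect that the theory for consistent learners cannot show. Take $p=2.5\%$ and $\beta=1/4$. Then DML diverges, whereas CU-DML converges at the parametric rate.

After logarithmic calibration, the benefit of undersampling is computational. A rare treatment produces extremely small vote shares, and a Monte Carlo forest needs a prohibitive number of trees to resolve them. One should either undersample or evaluate (2) directly.

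## 4 Conclusion

Bayes' rule correctly relates the true propensity scores before and after undersampling. It is not the correct calibration for the vote share of a fully grown forest of nearest neighbour type, and with the bootstrap it makes the DML estimator diverge. A logarithmic map restores double robustness and asymptotic normality without refitting the forest.

Our results do not cover greedy trees with two or more covariates, which do not rank the training units in a fixed order. Whether a similar calibration exists for such forests is left for future research.

## Appendix A: Proofs

The constants $c$ and $C$ may change from line to line. They depend only on $\beta$ and on the fixed quantities in Assumptions 2–4. We write "w.h.p." for "with probability tending to one".

**Proof of Theorem 1.** (i) Write $Z=Z_u$, and let $R$ be the number of zeros before the first one in $(A_j)$. Then
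$$Z=q^R(1-q+qZ'),$$
where $Z'$ is built from $A_{R+2},A_{R+3},\dots$ and has the same law as $Z$. The function $\ell(z)=\beta^{-1}\log(1-q+qz)$ is bounded and increasing on $[0,1]$, and $\psi(z)=\ell(z)-\beta^{-1}\log z$. Hence
$$\psi(Z)=R+\ell(Z)-\ell(Z').$$
Taking expectations gives the mean.

For the convex comparison, monotone approximation reduces the claim to Lipschitz $f$. Let $f'$ be its right derivative. By convexity,
$$f(R)\ge f(\psi(Z))+f'(\psi(Z))\,\{\ell(Z')-\ell(Z)\}.$$
Now $f'(\psi(Z))$ is nonincreasing in $Z$, whereas $\ell(Z)$ is increasing. Among couplings with given marginals, the oppositely ordered one minimizes the expected product. Since $\ell(Z')$ and $\ell(Z)$ have the same law, the last term has nonnegative expectation. This proves the comparison, and $f(t)=(t-\mathbb ER)^2$ gives the variance bound.

As $\beta\to0$, we have $\operatorname{Var}Z=u(1-u)(1-q)/(1+q)\to0$, and $\psi(z)\to(1-z)/z$ locally uniformly on $(0,1]$. Since $\mathbb E\psi(Z)^4\le\mathbb ER^4$, it follows that $v(u)\to0$.

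(ii) Choose an integer $k$ with $q^k\le1-q$, so that $q^{R+k}\le Z\le q^R$. The sequence $g_r=\chi(q^r)$ is nonnegative and nondecreasing, and
$$\mathbb E g_R\le\frac{1-u}u\le\mathbb E g_{R+k}\le(1-u)^{-k}\,\mathbb E g_R .$$
Thus $\sum_rg_r(1-u)^r\sim u^{-2}$ as $u\to0$. For a nonnegative monotone sequence this implies $g_r\sim r$, by the Tauberian theorem for power series (Feller, 1971, XIII.5, Theorem 5). Monotonicity of $\chi$ completes the proof. ∎

For the next three lemmas, fix a training fold and an arm $a$. Write $u=u_a$ and $\bar u=\sup_xu(x)$. We condition on $M$, which w.h.p. lies between $cN\gamma$ and $CN\gamma$. The retained units are then i.i.d., and their covariate law has a density with respect to $F$ that is bounded above and below. Assumption 3 gives
$$u\ge c\bar u,\qquad|u(x)-u(y)|\le C\bar u\,\Delta(x,y),\qquad p_a\gamma_a\le C\bar u,\qquad M\bar u\ge cn.\tag{A1}$$

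Extend the labels in (2) by setting $A_j=1$ for $j>M$. Let $T=T(x)$ be the first index with $A_j=1$, and define
$$Z(x)=(1-q)\sum_{j\ge1}q^{j-1}A_j,\qquad w_a=1+\gamma_a\psi(Z),\qquad\xi=p_aw_a-1 .$$
Given the covariates, the labels are independent. For integers $t\ge0$ and $z,z'\in(0,1]$,
$$\mathbb P[T>t\mid\text{covariates}]\le e^{-c\bar ut},\qquad Z\ge(1-q)q^{T-1},\qquad|\psi(z)-\psi(z')|\le\beta^{-1}|\log(z/z')|.\tag{A2}$$

**Lemma A1.** *W.h.p., $|\log(\widehat u_a/Z)|\le C\log^2N/(\bar un)$ at every point of the evaluation fold.*

*Proof.* By (A2) and a union bound, w.h.p. $T\le C\log N/\bar u\le M/4$ at all these points. By (A1), it suffices to show that $|\log(\widehat u_a/Z)|\le CT^2/M$ whenever $T\le M/4$.

Let $\nu$ be the probability measure on $(0,\infty)$ with density $\beta e^{-\beta t}A_{\lceil t\rceil}/Z$. This density is at most $Ce^{-\beta(t-T)}\mathbf 1\{t>T-1\}$. By (2),
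$$\frac{\widehat u_a}Z=\int H\,d\nu,\qquad H(t)=\frac m{\beta M}\Big(1-\frac tM\Big)^{m-1}e^{\beta t}\,\mathbf 1\{t\le M\}.$$
Since $\beta M\le m<\beta M+1$, we have $H(t)\le e^{(t+1/\beta)/M}$ for all $t$, and $H(t)\ge e^{-\beta t^2/M}$ for $t\le M/2$.

The first bound gives $\int H\,d\nu\le e^{CT/M}$. In the other direction, $\nu(t>M/2)\le Ce^{-\beta M/4}$ and $\int t^2d\nu\le CT^2$. Jensen's inequality on $\{t\le M/2\}$ then gives $\int H\,d\nu\ge e^{-CT^2/M}$. ∎

**Lemma A2.** *Let $Z$ be built from independent labels whose success probabilities are at least $c\bar u$. Let $Z^+$ be its value after a given label $A\in\{0,1\}$ is inserted at position $j$. Then*
$$\|\psi(Z^+)-\psi(Z)\|_2\le C(1+A/\bar u)\,e^{-c\bar uj}.$$

*Proof.* Let $T$ refer to the original sequence. If $j>T$, both $Z$ and $Z^+$ are at least $(1-q)q^{T-1}$, and they differ by at most $q^{j-1}$. If $j\le T$, then $qZ\le Z^+\le Z+A$. In both cases (A2) yields
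$$|\psi(Z^+)-\psi(Z)|\le C(1+AT)\,q^{(j-T)_+}.$$
For a sufficiently small constant $c'$, we have $q^{(j-T)_+}\le e^{-c'\bar u(j-T)}$. The tail bound in (A2) gives $\|e^{c'\bar uT}\|_2\le C$ and $\|Te^{c'\bar uT}\|_2\le C/\bar u$, which proves the claim. ∎

**Lemma A3.** *Uniformly in $x$,*
$$\mathbb E\,\xi(x)^4\le C,\qquad|\mathbb E\,\xi(x)|\le Cn^{-1/d},\qquad\mathbb E\,\xi(x)^2=\gamma_a^2p_a(x)^2v(u(x))+o(1).\tag{A3}$$
*For every $g\in L_2(F)$ and every 1-Lipschitz function $f$,*
$$\operatorname{Var}\int g\,f(\xi)\,dF\le C\|g\|_2^2/n.\tag{A4}$$

*Proof.* By (A2), $0\le\psi(Z)\le CT$. Hence $|\xi|\le1+C\bar uT$, which bounds the fourth moment.

Given the covariates, couple each $A_j$ maximally with a Bernoulli$(u(x))$ variable $A_j^\circ$, independently over $j$. Let $\xi^\circ$ be computed from $(A^\circ_j)$. By (1) and Theorem 1, $\xi^\circ$ has mean zero and variance $\gamma_a^2p_a^2v(u)$. Its fourth moment is bounded as above.

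For $j\le M$, the two labels differ with conditional probability at most $C\bar u\Delta_j$, where $\Delta_j$ is the distance from $x$ to its $j$th neighbour. The mass of the ball with radius $\Delta_j$ is a uniform order statistic. Assumption 2 and Jensen's inequality therefore give $\mathbb E\Delta_j\le C(j/M)^{1/d}$.

Replace the labels one at a time. Each replacement compares two insertions into the same sequence, and the event $A_j\ne A_j^\circ$ is conditionally independent of that sequence. Lemma A2 and Fatou's lemma give
$$\mathbb E|\xi-\xi^\circ|\le C\bar u\sum_{j\le M}\Big(\frac jM\Big)^{1/d}e^{-c\bar uj}+C\sum_{j>M}e^{-c\bar uj}\le C(M\bar u)^{-1/d}+CNe^{-cn}\le Cn^{-1/d}.$$
This bounds the mean. Interpolating between $L_1$ and $L_4$ shows that $\|\xi-\xi^\circ\|_2\to0$, which completes (A3).

For (A4), let $G$ be the integral, and let $G_i$ be its value after retained unit $i$ is deleted. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) gives $\operatorname{Var}G\le\sum_i\mathbb E(G-G_i)^2$.

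Condition on the covariate $y$ and the label $A$ of unit $i$. Seen from $x$, this unit has rank $j$, where $j-1$ is binomial with $M-1$ trials and success probability at least $c\Delta(x,y)^d$. Apply Lemma A2 given all covariates, and then average over $j$. The change in $\xi(x)$ has conditional $L_2$ norm at most
$$C(\bar u+A)K(x,y),\qquad K(x,y)=\exp\{-cM\bar u\,\Delta(x,y)^d\}.$$
The kernel $K$ is symmetric, and $\int K(x,y)\,dF(x)\le C/(M\bar u)$ by Assumption 2. Also $\mathbb E[(\bar u+A)^2\mid y]\le4\bar u$. The Minkowski and Cauchy–Schwarz inequalities now give
$$\mathbb E(G-G_i)^2\le C\bar u\int\Big(\int|g(x)|K(x,y)\,dF(x)\Big)^2dF(y)\le\frac{C\bar u\|g\|_2^2}{(M\bar u)^2}.$$
Summing over the $M$ units proves (A4). ∎

In the remaining proofs, $\epsilon_i=Y_i-\mu_{D_i}(X_i)$, and $z_i=\widehat u_{D_i}(X_i)$ is the vote share for the unit's own arm. Let $\mathcal F$ be generated by the folds, covariates, treatments and undersampling indicators. Given $\mathcal F$, all weights are fixed, and the $\epsilon_i$ are independent and centred.

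**Proof of Theorem 2.** Let $W_i=1+\gamma_{D_i}(1-z_i)/z_i$. Then $W_i\ge1$ and $c/z_i\le W_i\le C/z_i$, and
$$N(\widehat\theta^{\rm CU}-\theta)=\sum_i\{\mu_1(X_i)-\mu_0(X_i)-\theta\}+\sum_i(2D_i-1)W_i\epsilon_i .\tag{A5}$$

*Upper bound.* By (4), $\mathbb P[T>t]\le e^{-\alpha\beta t}$ in both arms. By (A2), $\mathbb EZ^{-s}$ is therefore uniformly bounded for each $0<s<\alpha$. With Lemma A1 this gives
$$\sum_iz_i^{-s}=O_p(N),\qquad0<s<\alpha.\tag{A6}$$
If also $s\le2$, the second sum in (A5) has conditional variance at most
$$C\sum_iz_i^{-2}\le C\Big(\sum_iz_i^{-s}\Big)^{2/s}=O_p(N^{2/s}).$$
The first sum is $O_p(N^{1/2})$. Hence (A5) is $O_p(N^{1/s})$, which proves the upper bounds in (i).

*Existence of large weights.* Fix $0<t<1/\alpha$, and choose $\alpha'>\alpha$ with $t\alpha'<1$. By continuity, there are an arm $a$ and a fixed ball on which $1-u_a\ge e^{-\beta\alpha'}$. Put
$$k=\lceil t\log N/\beta\rceil,\qquad r=(\log^2N/N)^{1/d}.$$
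By Assumption 2, the concentric ball of half the radius contains a $7r$-separated set with of order $N/\log^2N$ points. Fix one evaluation fold and its training fold. By Chernoff's bound, w.h.p. each of these centres is within distance $r$ of an evaluation unit in arm $a$ and of at least $k$ retained training units.

Select one such evaluation unit per centre. Its $k$ nearest neighbours lie within $3r$ of the centre, so the neighbour sets are disjoint. Given the training covariates, each set contains no unit of arm $a$ with probability at least $e^{-\beta\alpha'k}\ge cN^{-t\alpha'}$, independently across centres. On that event,
$$z_i\le(1-k/M)^m\le N^{-t}.$$
Since $t\alpha'<1$, we conclude that
$$\#\{i:z_i\le N^{-t}\}\overset p\longrightarrow\infty.\tag{A7}$$

*Lower bound.* We use the Kolmogorov–Rogozin inequality (Rogozin, 1961). Suppose that $J$ terms of a sum of independent variables each put mass at most $1-c$ on every interval of length $l$. Then the sum puts mass at most $CL/(l\sqrt J)$ on every interval of length $L\ge l$.

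By Assumption 4 and the Paley–Zygmund inequality, applied to the squared difference of two independent copies, each $\epsilon_i$ has this property given $\mathcal F$ for a fixed $l>0$. Apply the inequality to (A5), given $\mathcal F$. The units in (A7) show that $N^{1-t}|\widehat\theta^{\rm CU}-\theta|\overset p\to\infty$ for $t<1/\alpha$. Using all $N$ units and $W_i\ge1$ gives the same conclusion for $t<1/2$. This proves (i).

*Part (ii).* Repeat the construction with $2t\alpha'<1$, discarding centres within $3r$ of an endpoint. This time, require that the $k$ nearest retained units on each side belong to the other arm. W.h.p. these units again lie within $3r$ of the centre, and the requirement has conditional probability at least $cN^{-2t\alpha'}$.

Suppose that the leaf of the evaluation point contains a drawn unit of arm $a$. It then contains every drawn unit among the $k$ neighbours on one side. Either there are none, or the leaf is impure and there are at most $k_0$. Therefore
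$$z_i\le2\binom k{k_0}e^{-\beta(k-k_0)}=N^{-t+o(1)}.$$
The lower-bound argument now applies unchanged. ∎

**Proof of Theorem 3.** *Replacing the weights.* By Lemma A1, (A1) and (A2), w.h.p. $p_a|\widehat w_a-w_a|\le C\log^2N/n$ at all evaluation points. Moreover,
$$\frac1N\sum_i\frac{|Y_i-\widehat\mu_{D_i}(X_i)|}{p_{D_i}(X_i)}=O_p(1),\qquad\frac\rho N\sum_i\frac{|Y_i-\widehat\mu_{D_i}(X_i)|^2}{p_{D_i}(X_i)^2}=O_p(1).$$
Replacing $\widehat w_a$ by $w_a$ thus changes the scores by terms with average $o_p(n^{-1/2})$ and mean square $o_p(1/\rho)$.

After this replacement, write $w_i=w_{D_i}(X_i)$ and $e_a=\widehat\mu_a-\mu_a$. Then $\widehat\tau_i-\theta=\zeta_i+r_{1i}-r_{0i}$, where
$$\zeta_i=\mu_1(X_i)-\mu_0(X_i)-\theta+(2D_i-1)w_i\epsilon_i,$$
$$r_{ai}=e_a(X_i)\big(1-\mathbf 1\{D_i=a\}w_a(X_i)\big).$$

*The remainder.* Fix an evaluation fold and condition on its outcome fold. Given the training fold as well, the $r_{ai}$ are i.i.d. with mean $-\int e_a\xi\,dF$. By (A3) and (A4), this mean has $L_2$ norm at most $C\|e_a\|_2(n^{-1/d}+n^{-1/2})$. By (A3), also $\mathbb Er_{ai}^2\le C\|e_a\|_2^2/\rho$. Summing over the three folds gives
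$$\frac1N\sum_ir_{ai}=O_p\big(\varepsilon_N(n^{-1/d}+n^{-1/2})\big),\qquad\frac\rho N\sum_ir_{ai}^2=O_p(\varepsilon_N^2).\tag{A8}$$

*The conditional variance.* Since $p_a\ge c\rho$, (A3) gives $\mathbb Ew_i^4\le C\rho^{-3}$. Hence
$$(\rho/N)^2\sum_iw_i^4=O_p(1/n).\tag{A9}$$
The same moment bound shows that the average of $\rho\,\mathbf 1\{D_i=a\}w_i^2\sigma_a^2(X_i)$ over an evaluation fold equals
$$\int g\,(1+\xi)^2dF+O_p(n^{-1/2}),\qquad g=\rho\sigma_a^2/p_a\le C.$$
Truncating $(1+\xi)^2$ at a level $L$ changes the integral by at most $C/L$ in $L_1$, by (A3). The truncated function is Lipschitz in $\xi$, so (A4) applies to it. Letting $N\to\infty$ and then $L\to\infty$ shows that the integral differs from its expectation by $o_p(1)$. Evaluating the expectation with (A3) gives
$$\frac\rho N\sum_iw_i^2\sigma_{D_i}^2(X_i)=\rho\big(V-\operatorname{Var}[\mu_1(X)-\mu_0(X)]\big)+o_p(1).\tag{A10}$$

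The stated bound on $V$ follows from Theorem 1 and the identity $\gamma_ap_a(1-u_a)/u_a=1-p_a$. By (A1) and Assumption 4, $c\le\rho V\le C$. Thus the average of the $\zeta_i$ is $O_p(n^{-1/2})$. Together with (A8), this proves the rate.

*Normality.* Given $\mathcal F$, (A9) is Lyapunov's condition for
$$\sqrt{\rho/N}\sum_i(2D_i-1)w_i\epsilon_i,$$
and (A10) gives the conditional variance of this sum. The rest of $\sqrt{\rho/N}\sum_i\zeta_i$ is an $\mathcal F$-measurable normalized sum of bounded i.i.d. variables. Along any subsequence on which the two variances converge, conditioning the characteristic function on $\mathcal F$ shows that the two parts have independent normal limits. Hence $(NV)^{-1/2}\sum_i\zeta_i\overset d\to\mathcal N(0,1)$. Under the condition on $\varepsilon_N$, the remainder in (A8) is negligible.

Finally, $(\rho/N)\sum_i\zeta_i^2$ has conditional mean $\rho V+o_p(1)$ by (A10), and conditional variance $O_p(1/n)$ by (A9). With (A8), this gives $\widehat V/V\overset p\to1$. ∎

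**Proof of Theorem 4.** Let $\widetilde z_i$ be the vote share for the unit's own arm among the $B$ trees. Given the data, $B\widetilde z_i$ is binomial with parameters $B$ and $z_i$.

(i) Choose $t\in(b,1/\alpha)$. By (A7), w.h.p. some unit has $z_i\le N^{-t}$. It receives a vote with conditional probability at most $BN^{-t}\to0$.

(ii) Choose $s<\alpha\le1$ with $sb>1$. By (A6), w.h.p. $B\min_iz_i$ exceeds a positive power of $N$. Chernoff's bound and a union bound then give, w.h.p. for all $i$,
$$|\log(\widetilde z_i/z_i)|^2\le\frac{C\log N}{Bz_i}\le\frac{C\log N}{(Bz_i)^s}.$$
By (A2) and (A6), the squared changes in the weights sum to $O_p(NB^{-s}\log N)=o_p(1)$. The squared residuals sum to $O_p(N)$. By the Cauchy–Schwarz inequality, $\widehat\theta^{\rm LC}$ therefore changes by $o_p(N^{-1/2})$ and $\widehat V$ changes by $o_p(1)$. ∎
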